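# Exact and stable recovery conditions for the iterated graph Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated graph Laplacian method reconstructs an image through a sequence of $\ell^2$–$\ell^1$ problems, each penalized by a Laplacian built from the previous iterate. For noninjective forward operators, the existing theory does not identify its limit with the true image. We prove that, with a geometrically decreasing bandwidth, the error decreases linearly until it is proportional to the noise level. We assume that the operator is stable on images with few jumps besides the true ones, and that no octave of contrast below a multiple of the initial error contains many jumps. The total number of jumps is unrestricted.

A localized version covers periodic blurs whose symbol has simple zeros, provided that the flat part of the image stabilizes the problem. Its constants do not depend on the resolution, and its noise amplification has optimal order for curved zero sets.

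For images with $N$ pixels, $k$ constant regions and jumps bounded below, $k+\vartheta N$ Gaussian measurements suffice for any fixed $\vartheta>0$ and large $N$. The iteration may start from any reconstruction of a fixed accuracy, or from zero if a graded mask is applied before measuring. Data-independent convex regularizers need about $N/4$ such measurements already for $k=2$.

## 1 Introduction

Consider the recovery of an image $x_{\rm gt}$ with $N$ pixels from

$$
y^\delta=Kx_{\rm gt}+\eta,\qquad \|\eta\|_Y\le\delta, \tag{ME}
$$

where the linear operator $K$ maps into a Hilbert space $Y$ and may have a large kernel. The graphLa+$\Psi$ method [4] takes a preliminary reconstruction $z$, builds from it a graph Laplacian $\Delta_{z,\sigma}$ with Gaussian weights of bandwidth $\sigma$, and computes an element of

$$
T_{\alpha,\sigma,z}(y^\delta):=\operatorname*{argmin}_{x}\Big\{\tfrac12\|Kx-y^\delta\|_Y^2+\alpha\|\Delta_{z,\sigma}x\|_1\Big\}. \tag{1}
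$$

Using the output as the next reference was proposed in [3] and analyzed by Aleotti, Bianchi, Bossmann, Donatelli and Maurino [1]. They show that the stopped iterates approach a set of graph-minimizing solutions of the exact equation as $\delta\to0$. A related Landweber-type scheme is studied in [2].

When $K$ is not injective, such a solution need not be $x_{\rm gt}$; see [4, Remark 3.6]. The theory also does not show that rebuilding the graph helps. The main reason for using the method, namely that it recovers structure invisible in the data, has therefore rested on experiments.

We prove recovery of $x_{\rm gt}$ for the standard scheme of [1], with the $\ell^1$ penalty used in its experiments. The one change is that $\sigma$ decreases together with $\alpha$. There are three main results.

1. **General operators (Theorem 4.1).** Suppose that $K$ is stable, with constant $B$, on images having at most $\varepsilon N$ jumps besides those of $x_{\rm gt}$. Suppose also that few jumps of $x_{\rm gt}$ have height comparable to any bandwidth in use. Then the error bound is halved at every step until it reaches $16B\delta$. The first assumption is necessary for any method to achieve error $B\delta$ on all nearby images of this kind.

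2. **Deblurring (Theorem 5.1).** Consider the periodic blur model of [1], with a finitely supported kernel whose symbol has simple zeros on curves of nonzero curvature. Suppose that the flat part of the image stabilizes the problem. Then a small multiple of $L^{3/2}$ jumps per octave of contrast is allowed in each large $L\times L$ window, and the error reaches $L\delta$ from any starting point. Noise and error are measured uniformly over the windows. The order $L\delta$ is optimal, and the class contains images that total variation does not recover.

3. **Random measurements (Theorem 6.1).** Among images whose jumps are bounded below, one Gaussian matrix with $k+\vartheta N$ rows serves all those with at most $k$ constant regions. This holds from any initial reconstruction of a fixed accuracy, and from zero if a fixed mask is applied before measuring.

The closest earlier results concern reweighted $\ell^1$ minimization [7]. Wang and Yin [18] observed that iterative support detection works well when the nonzero entries decay quickly. They proved one-step estimates and left global convergence open. Weighted $\ell^1$ minimization with a good support estimate is analyzed in [13], and two-step improvements of the $\ell^1$ threshold are proved in [12, 20]. Our one-step argument has the null-space structure familiar from this literature. Decreasing the bandwidth is a form of graduated nonconvexity [5].

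These results do not apply to (1), because the weights sit inside a divergence. The penalty is not a weighted sum of jumps, and contributions of different edges can cancel. We handle this by testing against truncations, a device from elliptic equations with measure data [6]. For deblurring we combine it with a localization argument and the restriction method of Tomas [17]. Restriction estimates have been used for signal recovery in [10].

Guarantees for total variation, such as [15], count jumps rather than regions. The number of regions is the dimension of the relevant subspace in the cosparse model [14]. For signals whose entries have a known empirical distribution, spatial coupling attains the information-theoretic sampling rate asymptotically [8]. Our mask follows the column scaling of [20] and the exponential power allocation of [11].

Section 2 contains the graph estimates, Section 3 treats one step, and Section 4 treats the iteration. Sections 5 and 6 concern deblurring and random measurements. Appendix A proves two auxiliary facts about blurs.

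## 2 Graph setting and graph estimates

Let $P$ be a $W\times W$ grid, $N=W^2$ and $X=\mathbb R^P$. Throughout, $x_{\rm gt}\in[0,1]^P$. We use counting norms and normalized norms,

$$
|u|_q:=\Big(\sum_{i\in P}|u(i)|^q\Big)^{1/q},\qquad \|u\|_q:=N^{-1/q}|u|_q .
$$

Fix $R\in\mathbb N$. The edge set $E$ consists of the pairs of distinct pixels at Manhattan distance at most $R$. Degrees are bounded by $d:=2R(R+1)$, so $|E|\le dN/2$. Orient each edge $e=(i,j)$ arbitrarily, and put

$$
\nabla u(e):=u(i)-u(j),\qquad |\nabla u|_S:=\Big(\sum_{e\in S}|\nabla u(e)|^2\Big)^{1/2}\quad(S\subseteq E).
$$

For a reference $z\in X$, a bandwidth $\sigma>0$ and a fixed contrast cap $B_{\rm c}\in[1,\infty]$, the weights and Laplacian of [1] are

$$
\omega(e):=\exp\Big(-\frac{\min\{|\nabla z(e)|,B_{\rm c}\}^2}{\sigma^2}\Big),\qquad
\Delta_{z,\sigma}u(i):=\sum_{j:\{i,j\}\in E}\omega(i,j)\big(u(i)-u(j)\big).
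$$

We write $\Delta$ when $z$ and $\sigma$ are fixed. We use the standard relations

$$
\sum_i v(i)\Delta u(i)=\sum_e\omega(e)\nabla u(e)\nabla v(e),\qquad |\nabla u|_E^2\le2d|u|_2^2,\qquad|\Delta u|_2\le2d|u|_2 . \tag{2}
$$

**Definition 1.** The *jump set* of $x\in X$ is $J(x):=\{e\in E:\nabla x(e)\ne0\}$, and $|\nabla x(e)|$ is the *height* of the jump $e$. The *regions* of $x$ are the connected components of $(P,E\setminus J(x))$. An *octave* is an interval $(2^j,2^{j+1}]$ with $j\in\mathbb Z$. We abbreviate $J:=J(x_{\rm gt})$.

**Definition 2.** Let $\psi(t):=t\exp(-(t-1)_+^2)$. The *contrast profile* of $x_{\rm gt}$ on $S\subseteq E$ is

$$
\Phi_S(\sigma):=\sum_{e\in S}\psi\big(|\nabla x_{\rm gt}(e)|/\sigma\big),\qquad\text{and}\qquad \Phi:=\Phi_E/N .
$$

The profile is a soft count of the jumps of height comparable to $\sigma$. Much larger jumps and much smaller jumps contribute little.

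**Lemma 1.**

(a) If every octave contains the heights of at most $s$ jumps in $J\cap S$, then $\Phi_S(\sigma)\le8s$ for all $\sigma>0$.

(b) If all jumps of $x_{\rm gt}$ have height at least $\gamma$, then $\Phi_S(\sigma)\le2|S|\sigma/\gamma$. For $\sigma\le\gamma/2$, also $\sigma\Phi_S(\sigma)\le|S|\exp(-\gamma^2/(4\sigma^2))$.

*Proof.* Since $(1+r)^2\le2\exp(r^2)$, we have $\psi(t)\le\min\{t,2/t\}$. With $a_j=2^j/\sigma$, the $j$-th octave contributes at most $s\min\{2a_j,2/a_j\}$. Summing two geometric series gives (a).

The first bound in (b) follows from $\psi(t)\le2/t$. The second follows because heights are at most $1$ and $\gamma/\sigma-1\ge\gamma/(2\sigma)$. ∎

### 2.1 Estimates uniform in the weights

The next estimate requires no lower bound on the weights. This is what allows $\sigma$ to tend to zero.

**Lemma 2.** For every $u\in X$ and $t>0$ there is $S_u\subseteq E$ with $|S_u|\le t$ such that, for all $z$ and $\sigma$,

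$$
\sum_{e\notin S_u}\omega(e)|\nabla u(e)|^2\le\sqrt{d/t}\;|u|_2\,|\Delta u|_1 .
$$

*Proof.* Put $T=\sqrt{d/t}\,|u|_2$. At most $t/d$ pixels satisfy $|u(i)|>T$. Let $S_u$ be the set of edges incident to them, and let $v=\max\{-T,\min\{u,T\}\}$.

Truncation is monotone, so $\nabla u\,\nabla v\ge0$ on every edge. Outside $S_u$ we have $\nabla v=\nabla u$. By (2), the left-hand side is at most $\sum_iv(i)\Delta u(i)\le T|\Delta u|_1$. ∎

We say that the reference $z$ *misreads* the edges in

$$
D:=\{e\in E:\ |\nabla(z-x_{\rm gt})(e)|>\sigma\},
$$

and we denote by $U$ the set of their endpoints.

**Lemma 3.** If $e\notin J\cup D$, then $\omega(e)\ge\mathrm e^{-1}$. If $i\notin U$, then

$$
|\Delta x_{\rm gt}(i)|\le\sigma\sum_{e\ni i}\psi\big(|\nabla x_{\rm gt}(e)|/\sigma\big).
$$

*Proof.* In the first case $|\nabla z(e)|\le\sigma$. For the second claim, let $e\notin D$. Since $|\nabla x_{\rm gt}(e)|\le1\le B_{\rm c}$,

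$$
\min\{|\nabla z(e)|,B_{\rm c}\}\ge(|\nabla x_{\rm gt}(e)|-\sigma)_+ .
$$

Hence $\omega(e)|\nabla x_{\rm gt}(e)|\le\sigma\psi(|\nabla x_{\rm gt}(e)|/\sigma)$. Sum over the edges at $i$. ∎

## 3 Single iteration step

The analysis in [1] assumes joint coercivity of $K$ and $\Delta_{z,\sigma}$ for all references $z$. If $K$ has a kernel, the coercivity constant must diverge as $\sigma\to0$, because a reference can make all weights small. We use instead an assumption that does not involve the weights.

**Hypothesis 1 (Stability near the true jump set).** There are $\varepsilon\in(0,1]$ and $B,M_K>0$ such that $\|Ku\|_Y\le M_K\|u\|_2$ for all $u\in X$, and

$$
\|v\|_2\le B\|Kv\|_Y\qquad\text{whenever }|J(v)\setminus J|\le\varepsilon N . \tag{3}
$$

Condition (3) is necessary in the following sense, even for a method designed with knowledge of $x_{\rm gt}$.

**Proposition 1.** Let $x_{\rm gt}\in(0,1)^P$ and $r>0$. Suppose that a map $\mathcal A:Y\times(0,\infty)\to X$ satisfies $\|\mathcal A(y',\delta)-x'\|_2\le B\delta$ whenever

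$$
x'\in[0,1]^P,\quad\|x'-x_{\rm gt}\|_\infty\le r,\quad|J(x')\setminus J|\le\varepsilon N,\quad\|y'-Kx'\|_Y\le\delta .
$$

Then (3) holds with the same $\varepsilon$ and $B$.

*Proof.* Let $v$ be as in (3). For small $s>0$, both images $x_{\rm gt}\pm sv$ are admissible with $y'=Kx_{\rm gt}$ and any $\delta>s\|Kv\|_Y$. The triangle inequality gives $2s\|v\|_2\le2B\delta$. Let $\delta$ decrease to $s\|Kv\|_Y$. ∎

The following constants depend only on $R$, $\varepsilon$ and $BM_K$:

$$
\begin{gathered}
b:=\lceil6dR/\varepsilon\rceil,\qquad A:=(1+BM_K)b^2,\qquad\Lambda:=\mathrm eA^2\sqrt{3d/\varepsilon},\\
M:=16d^{3/2}\Lambda,\qquad\beta:=\frac{2d}{M^2}=\frac1{128d^2\Lambda^2},\qquad\nu_*:=\frac1{32\Lambda M}.
\end{gathered} \tag{4}
$$

Note that $\beta\le\varepsilon/3$.

**Proposition 2.** Assume Hypothesis 1 and $|D|\le\varepsilon N/3$. Then

$$
\|u\|_2\le\Lambda\|\Delta u\|_1+2B\|Ku\|_Y\qquad\forall u\in X . \tag{5}
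$$

*Proof.* Cut $P$ into tiles of side $b$, allowing smaller tiles along the boundary. There are at most $2W/b$ cutting lines, and each is crossed by at most $dRW$ edges. Thus the set $E_b$ of edges joining different tiles has at most $\varepsilon N/3$ elements.

Take $S_u$ from Lemma 2 with $t=\varepsilon N/3$, and put

$$
H:=E\setminus(J\cup D\cup S_u\cup E_b).
$$

Let $v$ be obtained by averaging $u$ over each component of $(P,H)$. A component has $p\le b^2$ vertices. By Cauchy–Schwarz along a path, $|u(i)-v(i)|^2$ is at most $p$ times the sum of $|\nabla u|^2$ over the edges of the component of $i$. Summing over $i$ gives $|u-v|_2\le b^2|\nabla u|_H$.

The set $J(v)\setminus J$ lies in $D\cup S_u\cup E_b$, so (3) applies to $v$. Therefore

$$
\|u\|_2\le(1+BM_K)\|u-v\|_2+B\|Ku\|_Y\le AN^{-1/2}|\nabla u|_H+B\|Ku\|_Y .
$$

By Lemmas 2 and 3, $N^{-1}|\nabla u|_H^2\le\mathrm e\sqrt{3d/\varepsilon}\,\|u\|_2\|\Delta u\|_1$. Hence

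$$
\|u\|_2\le\big(\Lambda\|u\|_2\|\Delta u\|_1\big)^{1/2}+B\|Ku\|_Y\le\tfrac12\|u\|_2+\tfrac\Lambda2\|\Delta u\|_1+B\|Ku\|_Y . \qquad∎
$$

In particular, (1) has minimizers in this situation. To estimate them we use the elementary inequality

$$
|s+t|-|s|\ge|t|-2\min\{|s|,|t|\},\qquad s,t\in\mathbb R . \tag{6}
$$

**Proposition 3.** Assume Hypothesis 1 and $|D|\le\beta N$. The latter holds if $\sigma\ge M\|z-x_{\rm gt}\|_2$. Let $\bar\delta\ge\delta$ be positive, and let $\alpha=\Lambda\bar\delta/(2B)$. Then every $x\in T_{\alpha,\sigma,z}(y^\delta)$ satisfies

$$
\|x-x_{\rm gt}\|_2\le8\Lambda\sigma\Phi(\sigma)+8B\bar\delta . \tag{7}
$$

*Proof.* By (2), $|D|\le2dN\|z-x_{\rm gt}\|_2^2/\sigma^2$, which gives the sufficient condition.

Put $u=x-x_{\rm gt}$ and $\rho=Kx-y^\delta$. Comparing $x$ with $x_{\rm gt}$ in (1) and using (6), we obtain

$$
\tfrac12\|\rho\|_Y^2+\alpha\|\Delta u\|_1\le\tfrac12\bar\delta^2+\frac{2\alpha}N\sum_i\min\{|\Delta u(i)|,|\Delta x_{\rm gt}(i)|\}.
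$$

On $U$, which has at most $2\beta N$ elements, bound the minimum by its first entry and use Cauchy–Schwarz. Outside $U$, use Lemma 3. This gives

$$
\frac1N\sum_i\min\{|\Delta u(i)|,|\Delta x_{\rm gt}(i)|\}\le2d\sqrt{2\beta}\,\|u\|_2+2\sigma\Phi(\sigma)=\frac{\|u\|_2}{4\Lambda}+2\sigma\Phi(\sigma).
$$

Insert this bound and multiply by $\Lambda/\alpha=2B/\bar\delta$:

$$
\frac B{\bar\delta}\|\rho\|_Y^2+\Lambda\|\Delta u\|_1\le B\bar\delta+\tfrac12\|u\|_2+4\Lambda\sigma\Phi(\sigma).
$$

Moreover,

$$
2B\|Ku\|_Y\le2B\|\rho\|_Y+2B\bar\delta\le\frac B{\bar\delta}\|\rho\|_Y^2+3B\bar\delta .
$$

Now (5) yields $\|u\|_2\le4B\bar\delta+\frac12\|u\|_2+4\Lambda\sigma\Phi(\sigma)$, which is (7). ∎

The error of the reference does not appear in (7). Only the number of misread edges matters, so the reference may be arbitrarily wrong on a small fixed fraction of the pixels.

## 4 Recovery properties of Algorithm 1

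> **Algorithm 1** (standard iterative scheme with variable bandwidth)
>
> **Require:** $K$, $y^\delta$, $x_0^\delta$, and positive sequences $(\alpha_n)$, $(\sigma_n)$.
>
> **For** $n=1,2,\dots$ choose any $x_n^\delta\in T_{\alpha_n,\sigma_n,x_{n-1}^\delta}(y^\delta)$.

**Theorem 4.1.** Assume Hypothesis 1, and let $\delta\ge0$. Let $r_0>0$ satisfy $r_0\ge\max\{\|x_0^\delta-x_{\rm gt}\|_2,\,16B\delta\}$, and suppose that

$$
\Phi(\sigma)\le\nu_*\qquad\text{for }0<\sigma\le Mr_0 . \tag{8}
$$

Run Algorithm 1 with

$$
r_n:=\max\{2^{-n}r_0,\,16B\delta\},\qquad\sigma_n:=Mr_{n-1},\qquad\alpha_n:=\frac{\Lambda r_n}{32B^2}.
$$

Then

$$
\|x_n^\delta-x_{\rm gt}\|_2\le\max\{2^{-n}r_0,\,16B\delta\}\qquad\forall n\ge0 .
$$

In particular, the iterates converge to $x_{\rm gt}$ for exact data. Condition (8) holds in each of the following cases.

(a) Every octave contains at most $\nu_*N/8$ jump heights of $x_{\rm gt}$, counted with multiplicity. Here $r_0$, and hence the starting point, is arbitrary.

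(b) All jumps of $x_{\rm gt}$ have height at least $\gamma$, and $r_0\le\nu_*\gamma/(dM)$.

*Proof.* We argue by induction, the case $n=0$ being assumed. If $\|x_{n-1}^\delta-x_{\rm gt}\|_2\le r_{n-1}$, then Proposition 3 applies with $z=x_{n-1}^\delta$ and $\bar\delta=r_n/(16B)$. Since $r_{n-1}\le2r_n$,

$$
\|x_n^\delta-x_{\rm gt}\|_2\le8\Lambda M\nu_*r_{n-1}+\tfrac12r_n=\tfrac14r_{n-1}+\tfrac12r_n\le r_n .
$$

Cases (a) and (b) follow from Lemma 1 and $|E|\le dN/2$. ∎

In case (a), the jumps are resolved in order of decreasing contrast. Resolved jumps have exponentially small weights, and jumps far below the bandwidth act as a small perturbation. Each step therefore has to find only the jumps of height comparable to $\sigma_n$.

The same estimate bounds the error level of the fixed-bandwidth scheme of [1].

**Corollary 1.** Assume Hypothesis 1, let $\delta>0$, and let all jumps of $x_{\rm gt}$ have height at least $\gamma$. Take $\sigma_n=\sigma\le\gamma/2$ and $\alpha_n=\Lambda\delta/(2B)$ for all $n$, and put

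$$
r_\infty:=8B\delta+4d\Lambda\exp\big(-\gamma^2/(4\sigma^2)\big).
$$

If $Mr_\infty\le\sigma$ and $x_0^\delta$ misreads at most $\beta N$ edges, then $\|x_n^\delta-x_{\rm gt}\|_2\le r_\infty$ for all $n\ge1$.

*Proof.* Proposition 3 and Lemma 1(b) give the bound for $n=1$. The condition $Mr_\infty\le\sigma$ allows the argument to be repeated. ∎

**Remark 1.** Exact flatness is not essential. If the assumptions hold for an approximation $\tilde x$ of the true image, the results apply to $\tilde x$ with noise level $\delta+M_K\|x_{\rm gt}-\tilde x\|_2$.

## 5 Recovery for the periodic blur model

A blur whose symbol vanishes does not satisfy Hypothesis 1 uniformly in $N$, because a patch with a fixed fraction of the pixels can carry an almost invisible oscillation. Errors must therefore be controlled locally.

In this section $P=(\mathbb Z/W\mathbb Z)^2$, distances are periodic, $Y=(X,\|\cdot\|_2)$, and $Ku=h*u$. The real kernel $h$ is fixed and supported in $[-a,a]^2$. Its symbol

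$$
\hat h(\theta)=\sum_jh(j)\mathrm e^{-\mathrm ij\cdot\theta}
$$

satisfies $\hat h(0)\ne0$ and has a nonempty zero set $Z\subset\mathbb T^2$.

**Hypothesis 2 (Simple zeros).** There is $c_h>0$ with $|\hat h(\theta)|\ge c_h\operatorname{dist}(\theta,Z)$, and one of the following holds.

(i) $Z$ is finite. In this case we set $\kappa=1$.

(ii) $Z$ is a finite disjoint union of smooth simple closed curves, whose arclength measure $\mu$ satisfies $|\hat\mu(j)|\le C(1+|j|)^{-\kappa}$ for some $\kappa\in[0,1/2]$.

In case (ii), $\kappa=0$ is always admissible. One can take $\kappa=1/2$ if the curvature never vanishes, and some $\kappa>0$ if the curves are analytic and contain no straight segment [16, Chapter VIII, §3].

For example, the five-point average has symbol $(1+2\cos\theta_1+2\cos\theta_2)/5$, whose gradient does not vanish on $Z$. The curvature of $Z$ is a nonzero multiple of $(\cos\theta_1+\cos\theta_2)(1-\cos\theta_1\cos\theta_2)$, which does not vanish there. Thus $\kappa=1/2$.

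**Hypothesis 3 (A stabilizing set of edges).** There are $F\subseteq E$ and $A_0>0$ with

$$
|u|_2\le A_0\big(|\nabla u|_F+|Ku|_2\big)\qquad\forall u\in X .
$$

This says that deblurring would be stable if the image were known to be flat on $F$. The algorithm is not given $F$.

By Lemma 5 in the appendix, the hypothesis holds uniformly in $N$ for $F=E$. It also holds when $F$ consists of the edges inside a periodic grid of thin streets. The streets may cover an arbitrarily small fraction of the image.

A *window* is an $L\times L$ square $Q\subset P$, and $E_Q$ is the set of edges with an endpoint in $Q$. Put

$$
[u]_q:=\max_Q|u\mathbf 1_Q|_q,\qquad\|u\|_{\rm loc}:=L^{-1}[u]_2 .
$$

Then $\|u\|_2\le\|u\|_{\rm loc}\le\|u\|_\infty$.

### 5.1 Convergence for noisy data

**Theorem 5.1.** Assume Hypotheses 2 and 3. There are positive constants $c,M',\nu,L_0$, depending only on $h,\kappa,R,A_0$, with the following property.

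Let $L\ge L_0$, $W\ge5L$ and $\|\eta\|_{\rm loc}\le\delta$. Let $r_0>0$ satisfy $r_0\ge\max\{\|x_0^\delta-x_{\rm gt}\|_{\rm loc},\,L\delta\}$, and run Algorithm 1 with

$$
r_n:=\max\{2^{-n}r_0,\,L\delta\},\qquad\sigma_n:=M'L^{(1-\kappa)/2}r_{n-1},\qquad\alpha_n:=cL^{-(3+\kappa)/2}r_n .
$$

Suppose that every window $Q$ satisfies

$$
|J\cap F\cap E_Q|\le\nu L^{1+\kappa},\qquad\Phi_{E_Q}(\sigma)\le\nu L^{1+\kappa}\quad(0<\sigma\le\sigma_1). \tag{9}
$$

Then

$$
\|x_n^\delta-x_{\rm gt}\|_{\rm loc}\le\max\{2^{-n}r_0,\,L\delta\}\qquad\forall n\ge0 .
$$

By Lemma 1, the second condition in (9) holds for every starting point if each $E_Q$ has at most $\nu L^{1+\kappa}/8$ jumps per octave. It also holds if all jumps have height at least $\gamma$ and $r_0/\gamma$ is below a threshold that depends on $L$ but not on $N$. In that case the image may have any number of jumps outside $F$.

*Proof.* The letter $C$ denotes constants depending only on $h,\kappa,R,A_0$. They do not depend on a parameter $\lambda\le1/18$, which will be fixed in Step 3. Put

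$$
\ell:=\lambda L,\qquad t:=c_0\ell^{1+\kappa},
$$

where $c_0$ is chosen in Step 1, independently of $\lambda$. Once $\lambda$ is fixed, we take $L_0\ge\max\{a,R\}$ so large that $\ell\ge1$ and $\lambda t\ge1$.

In Steps 1–3, fix $z$ and $\sigma$, and suppose that

$$
|D\cap E_Q|\le\lambda t,\qquad|J\cap F\cap E_Q|\le\lambda t\qquad\text{for every window }Q. \tag{10}
$$

Write $\Psi:=\max_Q\Phi_{E_Q}(\sigma)$.

For a window $Q$, let $3Q$ and $5Q$ be its concentric enlargements, and let

$$
\varphi(i)=\big(1-\operatorname{dist}_\infty(i,Q)/L\big)_+ .
$$

This cutoff equals $1$ on $Q$, vanishes outside $3Q$, and has Lipschitz constant $1/L$. We have

$$
\Delta(\varphi u)(i)-\varphi(i)\Delta u(i)=\sum_j\omega(i,j)\big(\varphi(i)-\varphi(j)\big)u(j),
$$

and there is an analogous formula for $K$. Both commutators are supported in $5Q$ and involve only values of $u$ in $5Q$. Since $[u]_1\le L[u]_2$, it follows that

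$$
|\Delta(\varphi u)-\varphi\Delta u|_1\le C[u]_2,\qquad|K(\varphi u)-\varphi Ku|_2\le CL^{-1}[u]_2 . \tag{11}
$$

*Step 1: local coercivity.* Let $w$ be supported in $3Q$. As $W\ge5L$, we may regard $w$ and $Kw$ as functions on $\mathbb Z^2$.

Apply Lemma 4 of the appendix to the endpoints of a set $S$ of at most $2t$ edges. If $c_0$ is small enough, it gives

$$
A_0|\nabla w|_S\le\tfrac12|w|_2+C\ell|Kw|_2 .
$$

Together with Hypothesis 3, this yields

$$
|w|_2\le2A_0|\nabla w|_{F\setminus S}+C\ell|Kw|_2 .
$$

Let $S$ consist of the set $S_w$ from Lemma 2 and of the edges of $D\cup(J\cap F)$ that meet $3Q$. By (10), $|S|\le t+18\lambda t\le2t$. On each edge of $F\setminus S$, either $\nabla w=0$ or, by Lemma 3, $\omega\ge\mathrm e^{-1}$. Hence

$$
|\nabla w|_{F\setminus S}^2\le Ct^{-1/2}|w|_2|\Delta w|_1 ,
$$

and Young's inequality gives $|w|_2\le C(t^{-1/2}|\Delta w|_1+\ell|Kw|_2)$.

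Now take $w=\varphi u$, use (11), and maximize over $Q$. The commutators contribute at most $C(t^{-1/2}+\lambda)[u]_2\le C\sqrt\lambda\,[u]_2$. For small $\lambda$ this term can be absorbed, and we obtain

$$
[u]_2\le C\big(t^{-1/2}[\Delta u]_1+\ell[Ku]_2\big)\qquad\forall u\in X . \tag{12}
$$

*Step 2: a local energy inequality.* Let $x\in T_{\alpha,\sigma,z}(y^\delta)$, $u=x-x_{\rm gt}$ and $\rho=Ku-\eta$. By optimality there is $\zeta\in[-1,1]^P$ such that

$$
K^{\mathsf T}\rho+\alpha\Delta\zeta=0,\qquad\zeta(i)\Delta x(i)=|\Delta x(i)|\quad\forall i .
$$

Test the equation against $\varphi u$. Using (11) and $[\eta]_2\le L\delta$, we get

$$
\sum_i\varphi\rho^2+\alpha\sum_i\varphi\,\zeta\,\Delta u\le C[\rho]_2\big(L\delta+L^{-1}[u]_2\big)+C\alpha[u]_2 .
$$

By (6), at every pixel,

$$
\zeta\Delta u\ge|\Delta x|-|\Delta x_{\rm gt}|\ge|\Delta u|-2\min\{|\Delta u|,|\Delta x_{\rm gt}|\}.
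$$

By (10), $|U\cap3Q|\le18\lambda t$. Cauchy–Schwarz on $U$ and Lemma 3 outside $U$ bound the sum of these minima over $3Q$ by $C\sqrt{\lambda t}\,[u]_2+C\sigma\Psi$.

Maximize over $Q$, absorb $[\rho]_2$ by Young's inequality, and recall that $\lambda t\ge1$. The result is

$$
[\rho]_2^2+\alpha[\Delta u]_1\le C\big(L\delta+L^{-1}[u]_2\big)^2+C\alpha\big(\sqrt{\lambda t}\,[u]_2+\sigma\Psi\big). \tag{13}
$$

*Step 3: continuation in the regularization parameter.* Write $\alpha=\xi t^{-1/2}\ell^{-2}$, where $\xi$ ranges over the interval

$$
I:=\{\xi>0:\ \xi\ge\ell L\delta,\ \ \xi\ge t^{-1/2}\sigma\Psi\}.
$$

Since $\ell[\rho]_2\le\ell^2[\rho]_2^2/\xi+\xi$, inequalities (12) and (13) give

$$
[u]_2\le C\frac{\ell^2}\xi\big([\rho]_2^2+\alpha[\Delta u]_1\big)+C\xi\le C\xi+C\lambda^2\frac{[u]_2^2}\xi+C\sqrt\lambda\,[u]_2 .
$$

Thus there is $C_1$, independent of $\lambda$, such that for all sufficiently small $\lambda$

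$$
\frac{[u]_2}\xi\le C_1\Big(1+\lambda^2\frac{[u]_2^2}{\xi^2}\Big).
$$

Fix such a $\lambda$ with $2C_1\lambda<1$. Then no minimizer with $\xi\in I$ can satisfy $[u]_2=2C_1\xi$. It remains to exclude larger values.

All weights are positive and $\hat h(0)\ne0$, so $\ker K\cap\ker\Delta=\{0\}$. Minimizers therefore exist. Comparison with the zero image shows that they are bounded uniformly when $\alpha$ stays away from zero. This bound may depend on $N$, $z$ and $\sigma$, which is harmless here.

Let $I_-$ be the set of $\xi\in I$ for which some minimizer has $[u]_2\le2C_1\xi$. Define $I_+$ with the reverse inequality. These sets cover $I$. They are closed in $I$, because minimizers are locally bounded and their limits are minimizers. They are disjoint, because the set of minimizers is convex and the value $2C_1\xi$ is excluded.

All large $\xi$ belong to $I_-$. Since $I$ is connected, $I_+$ is empty. Hence

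$$
[x-x_{\rm gt}]_2<2C_1\xi\qquad\text{for every }\xi\in I\text{ and every corresponding minimizer }x. \tag{14}
$$

*Step 4: the iteration.* We now have $t=c_1L^{1+\kappa}$ with $c_1$ fixed. Put $\xi_n=Lr_n/(2C_1)$. The corresponding parameter is $\alpha_n=cL^{-(3+\kappa)/2}r_n$, which defines $c$.

Suppose that $\|x_{n-1}^\delta-x_{\rm gt}\|_{\rm loc}\le r_{n-1}$, and take $z=x_{n-1}^\delta$ and $\sigma=\sigma_n$. The edges of $E_Q$ lie in $3Q$, so

$$
|D\cap E_Q|\le\frac{18dL^2r_{n-1}^2}{\sigma_n^2}=\frac{18d}{M'^2}L^{1+\kappa}.
$$

Thus (10) holds if we choose $M'^2=18d/(\lambda c_1)$ and $\nu\le\lambda c_1$.

Next, $\ell L\delta=\lambda L^2\delta\le\xi_n$, because $r_n\ge L\delta$ and $2C_1\lambda<1$. By (9),

$$
t^{-1/2}\sigma_n\Psi\le2c_1^{-1/2}M'\nu Lr_n\le\xi_n
$$

if $\nu$ is small enough. So $\xi_n\in I$, and (14) gives $\|x_n^\delta-x_{\rm gt}\|_{\rm loc}\le r_n$. ∎

### 5.2 Optimality and the role of the iteration

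**Proposition 4.** Assume Hypothesis 2 with $\kappa=1/2$, and take $F=E$. There is $c'>0$ such that the following holds for all large $L$ and all $W\ge5L$. There are $\delta>0$ and two images, each satisfying (9) for all $\sigma$, that are compatible with the same data at noise level $\delta$ and are at distance at least $c'L\delta$. Noise and distance are measured in $\|\cdot\|_{\rm loc}$.

Consequently, no method improves the order $L\delta$ on this class.

*Proof.* We use Knapp's example. Let $\theta_0\in Z$, with unit normal $\mathbf n$ and unit tangent $\mathbf t$. Let $\chi\in C_c^\infty(-1,1)$ satisfy $\chi(0)=1$, and put

$$
f(j)=\chi(j\cdot\mathbf n/\ell)\,\chi(j\cdot\mathbf t/\sqrt\ell),\qquad v(j)=\mathrm e^{\mathrm i\theta_0\cdot j}f(j).
$$

Expand $f$ to first order in the convolution $h*v$. The constant term vanishes because $\hat h(\theta_0)=0$. The tangential term vanishes because $\mathbf t\cdot\nabla\hat h(\theta_0)=0$. The normal term and the remainder are $O(1/\ell)$.

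Both $v$ and $h*v$ are supported on $O(\ell^{3/2})$ pixels, and $|v|_2^2$ has order $\ell^{3/2}$ for large $\ell$. So $|h*v|_2\le C\ell^{-1}|v|_2$. After replacing $v$ by the larger of its real and imaginary parts, we may assume that $v$ is real.

Take $\ell$ to be a small fixed multiple of $L$. Then the supports fit in one window and $|J(v)|\le\nu L^{3/2}/8$. For small $s>0$, the images $\frac12\pm sv$ have the required properties, with data $K(\frac12)$ and $\delta=s\|Kv\|_{\rm loc}$. ∎

**Proposition 5.** Let $h$ be the five-point average. For arbitrarily large $N$ there are images that Algorithm 1 recovers from any starting point, with the bound of Theorem 5.1 and constants independent of $N$, but that minimize neither $\sum_e|\nabla x(e)|$ nor $|\Delta_0x|_1$ among the exact solutions. Here $\Delta_0$ is the Laplacian of a constant reference.

*Proof.* The wave $v(j)=\cos(\pi j_1/2+2\pi j_2/3)$ satisfies $Kv=0$, and $\Delta_0v$ is a positive multiple of $v$.

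Take the street grid of Lemma 5, with width $b_0=\max\{3,R\}$ and a period $b_1$ divisible by $12$. Let $g=0$ on the streets, and let $g=2^{-(p\bmod L)}$ on the $p$-th row of cells. Put

$$
x_{\rm gt}=\tfrac12+\tfrac12gv .
$$

Replace $x_{\rm gt}$ by $x_{\rm gt}-\frac s2v$, with $s=2^{-L}$. The data do not change. In either penalty, the terms whose stencil lies inside a given cell decrease by a total of order $sb_1^2$. There are $O(b_1)$ other terms per cell, and each changes by $O(s)$. For a large fixed $b_1$, independent of $L$, both penalties decrease strictly.

On the other hand, $J\cap F=\emptyset$. No edge joins two different cells, and $v$ takes finitely many values. So the jump heights at a cell with gain $g$ lie between $g/C$ and $g$.

For large $L$, the edges of $E_Q$ meet at most two rows of cells with a given gain. Hence $E_Q$ has $O(b_1L)$ jumps per octave. This is at most $\nu L^{3/2}/8$ when $L$ is large, and Theorem 5.1 applies. ∎

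## 6 Recovery from random measurements

We return to the nonperiodic grid. Let $G$ be an $m\times N$ matrix with independent standard Gaussian entries, where $m\le N$. Put $K=N^{-1/2}G$ and $\|y\|_Y=N^{-1/2}|y|_2$.

Fewer than $k$ measurements cannot determine the gray values of $k$ regions, even when the regions are known. The next theorem shows that little more is needed.

Given an integer $p\le W$, divide the rows of $P$ into $p$ consecutive strips of nearly equal height. The *graded mask* $g_p$ equals $2^{-j}$ on strip $j$, for $j=0,\dots,p-1$.

**Theorem 6.1.** Fix $\vartheta,\gamma\in(0,1]$. There are constants $c,C,p,N_0$, depending only on $\vartheta,\gamma,R$, with the following property. For $N\ge N_0$, with probability at least $1-2\mathrm e^{-\vartheta N/4}$, both statements below hold for every $x_{\rm gt}\in[0,1]^P$ that has at most $m-\vartheta N$ regions and all jumps of height at least $\gamma$, and for every $\eta$ with $\|\eta\|_Y\le\delta$.

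(i) If $y^\delta=Kx_{\rm gt}+\eta$, $\|x_0^\delta-x_{\rm gt}\|_2\le c$ and $C\delta\le c$, then

$$
\|x_n^\delta-x_{\rm gt}\|_2\le\max\{2^{-n}c,\,C\delta\}.
$$

(ii) If $y^\delta=K(g_px_{\rm gt})+\eta$ and $x_0^\delta=0$, then

$$
\|x_n^\delta/g_p-x_{\rm gt}\|_2\le C\max\{2^{-n},\,\delta\}.
$$

In both cases Algorithm 1 is run with the operator $K$ and with parameters depending only on $\vartheta,\gamma,R,\delta$.

*Proof.* We may assume $m\ge\vartheta N+1$, since otherwise the class is empty. We use two standard Gaussian estimates. First, the spectral norm of $G$ is at most $3\sqrt N$ with probability at least $1-\mathrm e^{-N/2}$. Second, for $2\le r\le m$ and $\tau>0$, the least singular value of an $m\times r$ standard Gaussian matrix satisfies [9, Proposition A.3]

$$
\mathbb P\Big(s_{\min}\le\tau\,\frac{m-r+1}{\mathrm e\sqrt m}\Big)\le\tau^{m-r+1}. \tag{15}
$$

For $H\subseteq E$, let $V_H$ be the space of images whose gradient vanishes on $H$. Its dimension is the number of components of $(P,H)$. There are at most $2^{dN/2}$ such spaces.

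Enlarge each $V_H$ of dimension at most $r:=\lfloor m-\vartheta N/4\rfloor$ to a fixed space of dimension $r$, and apply (15) with $\tau=\mathrm e^{-1}2^{-2d/\vartheta}$. Outside an event of probability $\mathrm e^{-\vartheta N/4}$, every $v$ in any of these spaces satisfies

$$
\|v\|_2\le B\|Kv\|_Y,\qquad B:=\frac{4\mathrm e}{\tau\vartheta}.
$$

Deleting an edge creates at most one new component. Hence, with the stated probability, Hypothesis 1 holds with $\varepsilon=\vartheta/4$, this $B$ and $M_K=3$, simultaneously for all images with at most $m-\vartheta N/2$ regions. Statement (i) now follows from Theorem 4.1(b).

For (ii), put $w=g_px_{\rm gt}$. At most $dRpW$ edges join different strips. So $w$ has at most $m-\vartheta N/2$ regions when $N$ is large.

Each strip contains at most $dN/p$ edges. The jump heights of $w$ within strip $j$ lie in $[\gamma2^{-j},2^{-j}]$, and an octave meets at most $1+\log_2(1/\gamma)$ of these intervals. The number of jumps of $w$ per octave is therefore at most

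$$
\big(1+\log_2(1/\gamma)\big)\frac{dN}p+dRp\sqrt N .
$$

Choose $p$, and then $N_0$, so that this is at most $\nu_*N/8$. Apply Theorem 4.1(a) to $w$, with $r_0=\max\{1,16B\delta\}$. Division by $g_p$ multiplies the error by at most $2^p$. ∎

Statement (ii) fails for every convex penalty chosen independently of the measurements.

**Proposition 6.** Fix $c>0$ and let $m\le(\frac14-c)N$. Let a positive mask $g$ and a convex function $\mathcal R:X\to\mathbb R\cup\{+\infty\}$ be fixed before $G$ is drawn. There is a binary image $x$ with two regions such that, with probability tending to one as $N\to\infty$, $x$ is not the unique minimizer of $\mathcal R$ on $\{x':K(gx')=K(gx)\}$.

*Proof.* Set the first row to $0$ and the last row to $1$. In the other rows, give the odd columns the values $0$ and $1$ alternately. If $W$ is even, let the last column copy its neighbor.

The remaining $s=(\frac12+o(1))N$ pixels are free. Each is adjacent to both regions, so all $2^s$ binary choices give images with two regions.

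Let $x$ maximize $\mathcal R$ among these images. By convexity, $\mathcal R\le\mathcal R(x)$ on the cube that they span. The $s$ edge directions of this cube at $x$ are mapped by $K(g\,\cdot)$ to independent isotropic Gaussian vectors in $\mathbb R^m$.

By Wendel's theorem [19], the convex hull of these vectors misses the origin with probability

$$
2^{1-s}\sum_{j<m}\binom{s-1}j ,
$$

which tends to zero. If the hull contains the origin, then the cube contains a point $x'\ne x$ with the same data as $x$. ∎

## Conclusions

Under the stated stability and contrast conditions, the iterated graph Laplacian converges to the true image for exact data and is Lipschitz stable for noisy data. The conditions limit the number of jumps at each contrast level and leave their total number free. Propositions 5 and 6 show that rebuilding the graph recovers images that fixed penalties miss.

The results concern the standard scheme with the $\ell^1$ penalty and a priori parameters. The constants are not optimized, and they are very large in Theorem 6.1 when $\vartheta$ is small. We do not treat the error-equation scheme, and we do not obtain resolution-independent constants for sparse-angle tomography.

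## A Estimates for the blur model

### A.1 A restriction estimate

**Lemma 4.** Assume Hypothesis 2. Let $w$ be finitely supported on $\mathbb Z^2$, let $s,\ell\ge1$, and let $V\subset\mathbb Z^2$ have at most $s$ elements. Then

$$
|w\mathbf 1_V|_2\le C\big(s^{1/(1+\kappa)}/\ell\big)^{1/2}|w|_2+\ell\,|h*w|_2 ,
$$

where $C$ depends only on $h$ and $\kappa$.

*Proof.* Let $\Pi$ be the Fourier projection onto $Z_\ell:=\{|\hat h|\le1/\ell\}$. By Parseval's identity, $|w-\Pi w|_2\le\ell|h*w|_2$. By duality, it remains to prove that every complex $f$ supported in $V$ satisfies

$$
\int_{Z_\ell}|\hat f|^2\,d\theta\le C\ell^{-1}s^{1/(1+\kappa)}|f|_2^2 . \tag{16}
$$

For bounded $\ell$ this follows from Parseval's identity, so assume that $\ell$ is large. The set $Z_\ell$ lies within distance $\tau:=1/(c_h\ell)$ of $Z$.

If $Z$ is finite, then $|\hat f|^2\le s|f|_2^2$ bounds the integral by $C\min\{1,s\ell^{-2}\}|f|_2^2\le C\ell^{-1}\sqrt s\,|f|_2^2$.

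If $Z$ is a union of curves, we follow Tomas [17]. Write

$$
\int|\hat f|^2d\mu=\sum_{i,j}f(i)\overline{f(j)}\,\hat\mu(i-j).
$$

Split the kernel $\hat\mu$ by a smooth cutoff $\chi(\cdot/\varrho)$, where $\varrho\ge1$ and $\chi=1$ on the unit disc.

The multiplier of the near part is the convolution of $\mu$ with a rapidly decaying approximate identity of width $1/\varrho$. It is $O(\varrho)$, because a disc of radius $r$ has $\mu$-measure $O(r)$. The far part of the kernel is $O(\varrho^{-\kappa})$, so it contributes at most $C\varrho^{-\kappa}|f|_1^2\le C\varrho^{-\kappa}s|f|_2^2$. With $\varrho=s^{1/(1+\kappa)}$, we obtain

$$
\int|\hat f|^2d\mu\le Cs^{1/(1+\kappa)}|f|_2^2 .
$$

Modulation preserves the support of $f$, so the same bound holds for $\hat f(\cdot+\theta')$. Integrate over $|\theta'|\le2\tau$. The right-hand side gains a factor $C\tau^2$. The left-hand side becomes at least $\tau\int_{Z_\ell}|\hat f|^2d\theta$, since every disc of radius $2\tau$ centered in $Z_\ell$ has $\mu$-measure at least $\tau$. This proves (16). ∎

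### A.2 Stabilizing sets

Let $b_1>b_0\ge2a+1$, and let $W\ge2b_1$ be a multiple of $b_1$. A pixel belongs to a *street* if one of its coordinates is congruent modulo $b_1$ to one of $0,\dots,b_0-1$. The remaining squares are the *cells*.

**Lemma 5.** Hypothesis 3 holds, with $A_0$ independent of $N$, for $F=E$ and for the set $F$ of edges with both endpoints in the streets.

*Proof.* The continuous function $4-2\cos\theta_1-2\cos\theta_2+|\hat h(\theta)|^2$ is positive on $\mathbb T^2$. Parseval's identity gives the claim for $F=E$.

For the street grid, let $\Omega$ be a cell together with its surrounding frame of width $b_0$. On $\mathbb R^\Omega$, consider the sum of two quadratic forms: the squared nearest-neighbor differences within the frame, and the squares of those values of $h*u$ whose square stencil lies in $\Omega$.

Suppose that this sum vanishes. Then $u$ is constant on the frame. The constant is zero, because the frame contains a full stencil and $\hat h(0)\ne0$.

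Extend $u$ by zero to $\mathbb Z^2$. A stencil that leaves $\Omega$ does not meet the cell, so $h*u=0$ everywhere. Thus the product of the trigonometric polynomials $\hat h$ and $\hat u$ vanishes, and $u=0$.

The form is therefore positive definite, with a constant depending only on $h,b_0,b_1$. Summing over the sets $\Omega$, which cover $P$ with bounded overlap, proves the claim. ∎
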